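\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Pro}[The]{Proposition}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Rem}[The]{Remark}
\numberwithin{equation}{section}

\title{The number of known moments limits the gain of adaptive sampling over the best importance proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target distribution is known to lie in a convex class, defined by a constraint on $d$ moments, a relative entropy budget and possibly pointwise bounds on its density. We compare importance sampling with the best fixed proposal to arbitrary adaptive algorithms that evaluate the density exactly. On any state space, and up to a small loss of accuracy, adaptation divides the worst-case number of evaluations by at most a factor of order $d$. If the moments are only known to within $\tau$, the factor drops to $\min\{d,\tau^{-2}\ln(2+d\tau^2)\}$. This order is attained for every $d$ and all small $\tau$. The proofs rest on theorems of Tverberg and Spencer. When the reference measure has no atoms the factor is a constant, and without pointwise bounds the entropy minimizing proposal then achieves the optimal exponential rate among all algorithms.
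\end{abstract}

\tableofcontents

\section{Introduction}

\emph{Importance sampling} approximates a target distribution $\eta=f\pi$ by reweighting independent draws from a proposal $\mu$. Here $\pi$ is a reference probability on a state space $E$. When the density $f$ comes from a large numerical model, the relevant cost is the number of times $f$ is evaluated. Much of Monte Carlo methodology tries to lower this cost by \emph{adaptation}, that is, by letting past values of $f$ decide where to evaluate next. The cross-entropy method~\cite{RK}, Sequential Monte Carlo~\cite{DDJ} and Markov chain methods are all of this kind.\medskip

C\'erou, H\'eas and Rousset~\cite{CHR} lower the cost by using \emph{prior information} instead. In their main example the target is known to satisfy
\begin{equation}\label{eq:intro_class}
\eta(T)\in C,\qquad \Ent(\eta\mid\pi)\le h,
\end{equation}
where $T:E\to\R^d$ is bounded and $C$ is convex, typically a confidence set from an earlier simulation. Following~\cite{CD}, they measure the log-cost of a proposal by $\Ent(\eta\mid\mu)$. Under an atomless assumption they show that the worst-case optimal proposal is the Gibbs distribution $\mu_\ast$ that minimizes entropy in the class.\medskip

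The competitors in this result are fixed proposals. But a moment constraint ties together the values of $f$ at distant points, so that an evaluation in one place may reveal where mass lies in another. An adaptive algorithm can exploit this and a fixed proposal cannot. This leads to our question: \emph{on the class~\eqref{eq:intro_class}, by how much can an adaptive algorithm beat the worst-case optimal proposal, and how does this depend on the number and the precision of the known moments?}\medskip

To compare the two we count evaluations directly. Let $Q_\delta$ be the least number of exact evaluations with which some algorithm samples every admissible target to within $\delta$ in total variation. Let $N_\delta\ge Q_\delta$ be the same number for importance sampling with the best fixed proposal, followed by resampling. Normalize $T$ to take values in $[-1,1]^d$, and say that the class has \emph{margin} $\tau\in[0,1]$ if $C$ contains a cube of half-width $\tau$ around the moments of some admissible target. Set
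\begin{equation}\label{eq:G}
G(d,\tau)=\min\Big\{d,\ \frac{\ln(2+d\tau^2)}{\tau^2}\Big\},\qquad G(d,0)=d .
\end{equation}
Our first main result (Theorem~\ref{th:main1}) is that, for a universal constant $c$,
\begin{equation}\label{eq:intro_main}
N_{\delta+\eps}\le c\,\eps^{-4}\,G(d,\tau)\,(Q_\delta+1).
\end{equation}
The factor does not depend on the state space or on $h$, and arbitrary pointwise bounds on $f$ can be added to~\eqref{eq:intro_class} without changing it. If $\pi$ has no atoms, $G$ can be replaced by $1$. Our second main result (Theorem~\ref{th:main2}) is a matching example. Together they give, for fixed $0<\delta<\delta'<1$,
\begin{equation}\label{eq:intro_sharp}
\sup\ \frac{N_{\delta'}}{Q_\delta+1}\ \asymp\ G(d,\tau),
\end{equation}
uniformly in $d\ge1$ and $0\le\tau\le\frac14\min(\delta,1-\delta')^2$. The supremum is over all classes with $d$ moments, margin $\tau$ and finite $Q_\delta$.\medskip

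The idea behind~\eqref{eq:intro_main} is the following. If all fixed proposals are poor, many admissible targets carry mass on pairwise disjoint sets. This alone does not defeat an adaptive algorithm, because the rest of each target may point to its set. Tverberg's theorem merges these disjoint pieces, about $d+1$ at a time, into pieces with \emph{identical} moments. The merged pieces can then be exchanged without leaving the class. Once they are all placed on a common background, nothing points to them any more. With a positive margin the moments need only match approximately, and Spencer's discrepancy theorem allows smaller groups.\medskip

The closest earlier result we know of is due to Math\'e and Novak~\cite{MN}. They show that simple Monte Carlo is almost optimal among all algorithms for densities with a bounded ratio $\sup f/\inf f$, whereas a Metropolis algorithm does much better under log-concavity. Sampling complexities for smooth densities are studied in~\cite{HB}. The works~\cite{CD,BP,BS} determine the number of draws required from a \emph{given} proposal. Whether adaptation helps on convex classes is also a classical question for linear problems, going back to Bakhvalov~\cite{Bak}. Krieg, Novak and Ullrich~\cite{KNU} bound the ratio of the optimal errors by a power of the number of measurements, mainly for arbitrary linear measurements. Such bounds do not control the cost of sampling at a fixed accuracy. We are not aware of an earlier bound on the gain of adaptation in terms of the number or the precision of the constraints.\medskip

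Section~\ref{sec:cost} defines the costs and relates them to families of disjoint sets. Section~\ref{sec:main} contains the two main theorems and a counter-example for non-convex $C$. Section~\ref{sec:appl} returns to Gibbs proposals, confidence sets and the cross-entropy method. Two geometric lemmas are proved in the appendices.

\section*{Notation}
We write $\pi(f)=\int f\,\mathrm{d}\pi$ and $\pi(f;A)=\pi(f\one_A)$. For an integrable $f\ge0$ we set $H(f)=\pi(f\ln f)\ge-1/\e$, so that $H(f)=\Ent(f\pi\mid\pi)$ when $\pi(f)=1$. The functional $H$ is convex and superadditive: $H(f+g)\ge H(f)+H(g)$. The total variation distance between $\eta$ and $\nu$ is $\sup_A|\eta(A)-\nu(A)|$.

\section{The worst-case cost of sampling}\label{sec:cost}

\subsection{Admissible targets and samplers}

Let $(E,\pi)$ be a standard probability space. We are given a measurable map $T:E\to[-1,1]^d$, a convex set $C\subset\R^d$, a budget $h\in[0,+\infty]$ and two functions $f_-,f_+:E\to[0,+\infty]$. The admissible densities are the measurable functions $f:E\to[0,+\infty)$ in the convex set
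\begin{equation}\label{eq:class}
\calC=\big\{f:\ \pi(f)=1,\ \ \pi(fT)\in C,\ \ H(f)\le h,\ \ f_-\le f\le f_+\big\},
\end{equation}
which is assumed non-empty. The choice $f_-=0$, $f_+=+\infty$ gives~\eqref{eq:intro_class}. The class has \emph{margin} $\tau\in[0,1]$ if
\begin{equation}\label{eq:margin}
\pi(f_0T)+[-\tau,\tau]^d\subset C\qquad\text{for some }f_0\in\calC .
\end{equation}
Every class has margin $0$. Note that $G(d,\tau)\ge1$.\medskip

A \emph{sampler with $Q$ evaluations} produces points $X_1,\dots,X_{Q+1}$ and outputs the last one. Each $X_i$ is a measurable function of a random seed and of $(f(X_1),\dots,f(X_{i-1}))\in[0,+\infty)^{i-1}$. The sampler may depend on $\calC$ in any way. Its \emph{error} is the supremum over $f\in\calC$ of the total variation distance between $f\pi$ and the law of the output. We denote by $Q_\delta$ the least $Q$ for which error at most $\delta$ is possible.\medskip

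Given a proposal $\mu=m\pi$, \emph{importance resampling}~\cite{Rub} draws $X_1,\dots,X_N$ independently from $\mu$ and outputs $X_i$ with probability proportional to $(f/m)(X_i)$. If all weights vanish it outputs $X_1$. We denote by $N_\delta(\mu)$ the least $N$ for which its error is at most $\delta$, and we set $N_\delta=\inf_\mu N_\delta(\mu)$. This method needs $f$ only up to a constant, while general samplers are given the normalized density.

\begin{Rem}
Suppose that a method returns a random probability $\hat\eta$, such as a weighted particle system, with $\E|\hat\eta(\ph)-\eta(\ph)|\le\delta$ for all $\ph:E\to[0,1]$. One draw from $\hat\eta$ gives a sampler with error at most $\delta$. Lower bounds on $Q_\delta$ therefore apply to such methods.
\end{Rem}

\subsection{The best fixed proposal}

We start with a standard estimate.

\begin{Lem}\label{lem:sir}
For every $M>0$, the output of importance resampling is within total variation distance $\pi\big((f-Mm)_+\big)+M/N$ of $f\pi$.
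\end{Lem}
\begin{proof}
Let $W=f/m$ on $\{m>0\}$, so that $\mu(W)\le1$. By symmetry and Jensen's inequality, at a point $x$ with $W(x)>0$ the density of the output with respect to $\mu$ is at least
\[
N\,\E\frac{W(x)}{W(x)+W(X_2)+\dots+W(X_N)}\ge\frac{NW(x)}{W(x)+N}.
\]
The distance is thus at most $\pi(f;\{m=0\})+\mu\big(W^2/(W+N)\big)$. It remains to use $W^2/(W+N)\le(W-M)_++MW/N$.
\end{proof}

For $\rho\in(0,1]$, define the \emph{packing number} $P_\rho\in[1,+\infty]$ as the supremum of the integers $n$ for which there are pairwise disjoint sets $A_1,\dots,A_n$ and densities $f_1,\dots,f_n\in\calC$ with $\pi(f_i;A_i)\ge\rho$ for all $i$. This number determines the cost of the best proposal. The next statement is a quantitative form of the classical description of uniform integrability by disjoint sets (compare~\cite{KP}).

\begin{Pro}\label{pro:packing}
Let $0<\gamma\le\rho\le1$. Then $N_{\rho-\gamma}\ge\gamma P_\rho$. If $P_\rho$ is finite, there is $m\in\calC$ such that
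\begin{equation}\label{eq:envelope}
\sup_{f\in\calC}\pi\big((f-P_\rho\,m)_+\big)\le\rho+\gamma ,
\end{equation}
and hence $N_{\rho+2\gamma}(m\pi)\le\lceil P_\rho/\gamma\rceil$.
\end{Pro}
\begin{proof}
Among $n$ disjoint sets, one has $\mu$-measure at most $1/n$. The output of importance resampling falls in it with probability at most $N/n$. The error is therefore at least $\rho-N/n$, which gives the first claim.\medskip

For $n\ge1$ and $f_1,\dots,f_n\in\calC$, let $A_i$ be the set where $i$ is the first index attaining $\max_jf_j$, and put
\[
F(f_1,\dots,f_n)=\pi(\max_if_i)-n\rho=\sum_{i=1}^n\big(\pi(f_i;A_i)-\rho\big).
\]
At most $P_\rho$ terms are non-negative, so $\sup F\le P_\rho$. Among the families with $F\ge\sup F-\gamma$, choose one with $n$ minimal.

Then $\pi(f_i;A_i)\ge\rho$ for all $i$. This is clear if $n=1$. If $n\ge2$, deleting $f_i$ lowers $\pi(\max_jf_j)$ by at most $\pi(f_i;A_i)$. Were this number less than $\rho$, the deletion would increase $F$, contradicting minimality. Hence $n\le P_\rho$.

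Adding any $f\in\calC$ to the family raises $F$ by at most $\gamma$, that is, $\pi\big((f-\max_if_i)_+\big)\le\rho+\gamma$. The density $m=\frac1n\sum_if_i$ satisfies $P_\rho m\ge\max_if_i$, which proves~\eqref{eq:envelope}. The last claim follows from Lemma~\ref{lem:sir}.
\end{proof}

\subsection{Hidden families}

To defeat adaptive samplers we need targets that also agree outside their sets. We call $g_1,\dots,g_R\in\calC$ a \emph{hidden family of size $R$ and mass $a$} if there are pairwise disjoint sets $B_1,\dots,B_R$ and a measurable $g:E\to[0,+\infty)$ such that, for all $k$,
\[
g_k=g\ \text{ on }E\setminus B_k,\qquad \pi(g_k;B_k)\ge a .
\]
The usual argument for unstructured search then applies.

\begin{Lem}\label{lem:hidden}
If $\calC$ contains such a family, every sampler with $Q$ evaluations has error at least $a-(Q+1)/R$.
\end{Lem}
\begin{proof}
Run the sampler on $g$. Its $Q+1$ points meet at most $Q+1$ of the sets. For some $k$, the probability that they meet $B_k$ is thus at most $(Q+1)/R$. When they do not, the run on $g_k$ with the same seed is identical, and its output is outside $B_k$.
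\end{proof}

\section{Main results}\label{sec:main}

\subsection{The general comparison theorem}

\begin{The}\label{th:main1}
There is a universal constant $c$ with the following property. Let $\calC$ be a class~\eqref{eq:class} with margin $\tau\in[0,1]$, and let $\delta\ge0$ and $\eps>0$ satisfy $\delta+\eps<1$. Then
\[
N_{\delta+\eps}\le c\,\eps^{-4}\,G(d,\tau)\,(Q_\delta+1),
\]
and the bound is achieved by a proposal whose density lies in $\calC$. If $\pi$ is atomless, the same holds with $G(d,\tau)$ replaced by $1$.
\end{The}

\begin{Rem}
Some loss of accuracy is unavoidable. For the class of all distributions on two points one has $Q_0\le2$. Yet $N$ draws from any proposal miss its lighter point with probability at least $2^{-N}$, so that $N_0=+\infty$.
\end{Rem}

In view of Section~\ref{sec:cost}, we have to turn a packing into a hidden family. The price is a group size $s$. Given $\gamma\in(0,1)$, we set $s=1$ if $\pi$ is atomless, and otherwise
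\begin{equation}\label{eq:s}
s=\min\Big\{d+1,\ \Big\lceil\frac{64K^2\ln(2+d\tau^2)}{\gamma^2\tau^2}\Big\rceil\Big\}.
\end{equation}
Here $K$ is the constant of Spencer's theorem (Appendix~\ref{app:group}), and $s=d+1$ if $\tau=0$. In the atomless case we use Lyapunov's convexity theorem~\cite{Lya} in the following form: given finitely many integrable functions and an integer $q$, any measurable set can be partitioned into $q$ pieces, each carrying a fraction $1/q$ of the integral over that set of each function.

\begin{Pro}\label{pro:hide}
Let $\calC$ have margin $\tau$. Let $0<\gamma\le\rho\le1-\gamma$, and let $r\ge8/\gamma$ be a power of two. If $P_{\rho+\gamma}\ge8rs$, then $\calC$ contains a hidden family of size $r/2$ and mass $(1-\gamma)\rho$.
\end{Pro}

\begin{proof}
If $h=+\infty$, all statements about $H$ below are to be omitted. If $h<+\infty$, all the values of $H$ that appear are finite.\medskip

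\underline{Step 1.} We cut a piece of mass $\rho$ out of each target. Take $8rs$ disjoint sets $A_i$ and densities $f_i\in\calC$ with $\pi(f_i;A_i)\ge\rho+\gamma$. Put
\[
w=\frac1r\sum_{i=1}^{8rs}f_i ,
\]
so that $w\ge f_-$ and $\pi(w)=8s$. At most $8s/\gamma\le rs$ indices satisfy $\pi(w;A_i)>\gamma$. Let $I$ consist of $4rs$ of the other indices. For $i\in I$ we have $\pi((f_i-w)_+;A_i)\ge\rho$, and we define
\[
a_i=\theta_i\,(f_i-w)_+\one_{A_i},\qquad b_i=f_i-a_i ,
\]
with $\theta_i\in(0,1]$ chosen so that $\pi(a_i)=\rho$. Since $\min(f_i,w)\le b_i\le f_i$, we have $f_-\le b_i\le f_+$.\medskip

\underline{Step 2.} We make the pieces exchangeable. We claim that there are non-negative functions $\beta$ and $\alpha_1,\dots,\alpha_{2r}$ such that, for all $j\le 2r$:
\begin{enumerate}
\item[(a)] the sets $\{\alpha_j>0\}$ are disjoint, $\pi(\alpha_j)=\rho$, and $\alpha_j\le\sum_{i\in I}a_i$;
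\item[(b)] $\beta$ is a convex combination of the $b_i$, and $\beta\le w/2$;
\item[(c)] $\pi\big((\beta+\alpha_j)T\big)\in C+[-\gamma\tau,\gamma\tau]^d$;
\item[(d)] $H(\beta)+H(\alpha_j)\le h$.
\end{enumerate}

Suppose first that $s$ is given by~\eqref{eq:s}. Apply Lemma~\ref{lem:group} to the $4rs$ vectors $\pi(a_iT)\in[-1,1]^d$. It provides disjoint groups $J_1,\dots,J_{4r}\subset I$ and convex weights $(\lambda_i)_{i\in J_j}$ on each group. With
\[
\alpha_j=\sum_{i\in J_j}\lambda_ia_i,\qquad\beta_j=\sum_{i\in J_j}\lambda_ib_i ,
\]
it gives $\|\pi(\alpha_jT)-\pi(\alpha_{j'}T)\|_\infty\le\gamma\tau$ for all $j,j'$. By convexity, $\alpha_j+\beta_j\in\calC$. Number the groups so that $H(\alpha_1)\le\dots\le H(\alpha_{4r})$, and set
\[
\beta=\frac1{2r}\sum_{j'>2r}\beta_{j'} .
\]
Property (a) is immediate. So is (b), as each $b_i\le f_i$ has weight at most $1/(2r)$ in $\beta$. Property (c) follows from
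\[
\beta+\alpha_j=\frac1{2r}\sum_{j'>2r}(\alpha_{j'}+\beta_{j'})+\frac1{2r}\sum_{j'>2r}(\alpha_j-\alpha_{j'}).
\]
For $j\le2r<j'$, superadditivity and the ordering give $H(\beta_{j'})\le h-H(\alpha_{j'})\le h-H(\alpha_j)$. Convexity of $H$ then gives (d).\medskip

Suppose now that $\pi$ is atomless, so that $|I|=4r$. Partition each $A_i$ into $4r$ sets $A_{ij}$ that share equally the integrals of $a_i$, $a_iT$ and $a_i\ln a_i$. Set
\[
\alpha_j=\sum_{i\in I}a_i\one_{A_{ij}},\qquad\beta=\frac1{4r}\sum_{i\in I}b_i .
\]
Then (a) and (b) hold. The function $\beta+\alpha_j$ has the same moments as $\frac1{4r}\sum_{i\in I}f_i$, which gives (c). Finally $H(\beta)+H(\alpha_j)\le\frac1{4r}\sum_{i\in I}\big(H(b_i)+H(a_i)\big)\le h$.\medskip

\underline{Step 3.} Since $\beta$ and $\alpha_j$ may overlap, their sum may violate the entropy budget or the bound $f_+$. We fix both problems by averaging the pieces in pairs. For $k\le r$ put
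\[
u_k=\tfrac12(\alpha_{2k-1}+\alpha_{2k}),\qquad B_k=\{u_k>0\}.
\]
The sets $B_k$ are disjoint, $\pi(\beta+u_k)=1$, and (c) holds with $u_k$ in place of $\alpha_j$.

By (b) we have $f_-\le\beta\le f_+$. At a point of $B_k$, exactly one $a_i$ is positive, and $w<f_i$ there. Hence $\beta+u_k\le w/2+f_i/2\le f_+$ at that point. So $f_-\le\beta+u_k\le f_+$ everywhere.

Because $\alpha_{2k-1}$ and $\alpha_{2k}$ have disjoint supports,
\[
H(u_k)=\tfrac12H(\alpha_{2k-1})+\tfrac12H(\alpha_{2k})-\rho\ln2 .
\]
Convexity of $t\ln t$, applied to $x+y=\frac45\cdot\frac{5x}4+\frac15\cdot5y$, gives
\[
(x+y)\ln(x+y)\le x\ln x+y\ln y+x\ln\tfrac54+y\ln5\qquad(x,y\ge0).
\]
We use this on $B_k$ with $x=u_k$ and $y=\beta$. Together with (d) it yields
\[
H(\beta+u_k)\le h-\rho\ln2+\rho\ln\tfrac54+\pi(\beta;B_k)\ln5 .
\]
As $\ln\frac54+\frac14\ln5<0.63<\ln2$, the right-hand side is at most $h$ whenever $\pi(\beta;B_k)\le\rho/4$. This condition fails for at most $4/\rho\le r/2$ values of $k$. We keep $r/2$ values for which it holds.\medskip

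\underline{Step 4.} We correct the moments. Let $f_0$ be as in~\eqref{eq:margin}, and define
\[
g=(1-\gamma)\beta+\gamma f_0,\qquad g_k=(1-\gamma)(\beta+u_k)+\gamma f_0 .
\]
Write $\pi((\beta+u_k)T)=z+e$ with $z\in C$ and $\|e\|_\infty\le\gamma\tau$. Then
\[
\pi(g_kT)=(1-\gamma)z+\gamma\Big(\pi(f_0T)+\frac{1-\gamma}\gamma\,e\Big)\in C .
\]
The other constraints in~\eqref{eq:class} hold for $g_k$ by Step~3 and convexity. Thus $g_k\in\calC$. Moreover $g_k=g$ outside $B_k$, and $\pi(g_k;B_k)\ge(1-\gamma)\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1}]
We may assume that $Q=Q_\delta$ is finite. Put $\gamma=\eps/5$ and $\rho=\delta+2\gamma$. Let $r$ be the least power of two with $r\ge8(Q+1)/\gamma$.

If $P_{\rho+\gamma}\ge8rs$, then by Proposition~\ref{pro:hide} and Lemma~\ref{lem:hidden} every sampler with $Q$ evaluations has error at least
\[
(1-\gamma)\rho-\frac{2(Q+1)}r\ge\delta+\gamma-\frac\gamma4>\delta .
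\]
This contradicts the definition of $Q$. Therefore
\begin{equation}\label{eq:Pbound}
P_{\delta+3\gamma}<8rs\le128\,s\,(Q+1)/\gamma .
\end{equation}
Proposition~\ref{pro:packing} now gives $m\in\calC$ with $N_{\delta+5\gamma}(m\pi)\le129\,s\,(Q+1)/\gamma^2$. By~\eqref{eq:s}, $s$ is at most a universal constant times $\gamma^{-2}G(d,\tau)$, and $s=1$ in the atomless case.
\end{proof}

\begin{Rem}
The same proposal estimates averages. Let $M=P_{\delta+3\gamma}$, which obeys~\eqref{eq:Pbound}, and let $0\le\ph\le1$. The truncated estimator $\frac1N\sum_i\ph(X_i)\min\{(f/m)(X_i),M\}$ (see~\cite{Ion}) has bias at most $\delta+4\gamma$ by~\eqref{eq:envelope}, and variance at most $M/N$. Its mean absolute error is at most $\delta+\eps$ once $N\ge M/\gamma^2$. Without truncation the error is at most $2(\delta+\eps)$.
\end{Rem}

\subsection{Optimality of the factor}

We now show that a single round of adaptation can gain the factor $G(d,\tau)$. This remains so when the adaptive sampler must be accurate and the fixed proposal is allowed an error close to $1$.

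\begin{The}\label{th:main2}
Let $0<\delta<1/2$, $d\ge1$ and $0\le\tau\le\delta^2/4$. There are classes~\eqref{eq:intro_class} on finite spaces, with $\pi$ uniform, $C=[-\tau,\tau]^d$, margin $\tau$ and $N_{1-\delta}$ arbitrarily large, such that
\[
N_{1-\delta}\ge\frac{\delta^5}{6400}\,G(d,\tau)\,(Q_\delta+1).
\]
\end{The}

Applied with $\min(\delta,1-\delta')$ in place of $\delta$, this gives the lower bound in~\eqref{eq:intro_sharp}.

\begin{proof}
Put $\kappa=\delta/2$. Lemma~\ref{lem:matrix} with $\sigma=\kappa\delta$ provides an integer $L\ge\delta^4G(d,\tau)/1600$ and a matrix $S\in[-1,1]^{d\times L}$ such that
\begin{equation}\label{eq:S}
\|Sv\|_\infty\le\tau\quad\Longrightarrow\quad\|v\|_1\le\kappa\delta .
\end{equation}
Take any $n>L$. Let $E$ be the union of the $L$ blocks $E_i=\{i\}\times\{0,1,\dots,n\}$, and let $h=\ln|E|$, so that the entropy constraint is void. Define
\[
U_i=\one_{\{(i,0)\}}-\kappa\one_{E_i},\qquad T=SU .
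\]
The $U_i$ have disjoint supports, so $T$ takes values in $[-1,1]^d$. The constraint forces the mass of the point $(i,0)$ to indicate the mass of its block.\medskip

\underline{Step 1.} We bound the cost of fixed proposals. For $i\le L$ and $1\le j\le n$, let $\eta_{ij}$ give mass $\kappa$ to $(i,0)$ and mass $1-\kappa$ to $(i,j)$. Then $\eta_{ij}(T)=0$. So the class has margin $\tau$, and $P_{1-\kappa}\ge Ln$. By Proposition~\ref{pro:packing}, $N_{1-\delta}\ge\kappa Ln$.\medskip

\underline{Step 2.} We construct an adaptive sampler. For an admissible $\eta$, let $x_i=\eta(\{(i,0)\})$ and $y_i=\eta(E_i)$. Then $\eta(U)=x-\kappa y$, and~\eqref{eq:S} gives $\|x/\kappa-y\|_1\le\delta$. In particular $x\ne0$.

The sampler evaluates the density at the $L$ points $(i,0)$ and picks a block $i$ with probability $x_i/\|x\|_1$. It then evaluates the density at the $n$ other points of $E_i$, and draws from $\eta(\,\cdot\mid E_i)$. Its distance to $\eta$ is
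\[
\frac12\Big\|\frac x{\|x\|_1}-y\Big\|_1\le\frac12\Big|1-\frac{\|x\|_1}\kappa\Big|+\frac12\Big\|\frac x\kappa-y\Big\|_1\le\delta .
\]
Hence $Q_\delta+1\le L+n+1\le2n$, and $N_{1-\delta}\ge\frac{\delta L}4(Q_\delta+1)$.
\end{proof}

\begin{Rem}
This sampler does not need the normalizing constant. Its advantage comes from adaptation, and not from a weakness of resampling. Indeed, suppose that a sampler chooses its $Q$ evaluation points before seeing any value. Unless it evaluates at $(i,j)$, the values it sees for $\eta_{ij}$ do not depend on $j$. On average over $(i,j)$, it therefore outputs $(i,j)$ with probability at most $Q/(Ln)+1/n$.
\end{Rem}

\subsection{A non-convex counter-example}

Without convexity of $C$, three moments already allow an unbounded gain.

\begin{Pro}
For every $n\ge3$ there is a class~\eqref{eq:intro_class} with $d=3$ and a finite set $C$ such that $Q_0\le1$ and $N_{1/4}\ge n/4$.
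\end{Pro}
\begin{proof}
Let $E=\{0,\dots,n\}$, with $\pi$ uniform and $h=\ln|E|$. Let $T(0)=(0,0,1)$, and let $T(1),\dots,T(n)$ be distinct points on the unit circle of the horizontal plane. Choose distinct $x_1,\dots,x_n\in(0,1/2)$. Let $\eta_j$ give mass $x_j$ to $0$ and mass $1-x_j$ to $j$, and put $C=\{\eta_1(T),\dots,\eta_n(T)\}$.

Each segment $[T(0),T(j)]$ is an edge of the convex hull of $T(E)$, so the $\eta_j$ are the only admissible targets. One evaluation at $0$ identifies the target. On the other hand $P_{1/2}\ge n$, and the first claim of Proposition~\ref{pro:packing} does not use convexity.
\end{proof}

\section{Gibbs proposals and applications}\label{sec:appl}

\subsection{The entropy minimizer in the atomless case}

The proposal of Theorem~\ref{th:main1} is not explicit, and we do not claim that it is cheap to compute. In the setting closest to~\cite{CHR}, however, the entropy minimizer can be used.

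Consider the class~\eqref{eq:intro_class} with $C$ closed and $h$ finite. By~\cite{Csi} it contains an entropy minimizer $\mu_\ast=m_\ast\pi$. With $h_\ast=\Ent(\mu_\ast\mid\pi)$ and $D=h-h_\ast$, every admissible target satisfies the Pythagorean bound $\Ent(\eta\mid\mu_\ast)\le D$.

\begin{Pro}\label{pro:gibbs}
Assume that $\pi$ is atomless, $0<\delta<1$ and $D\ge1/(1-\delta)$. Then
\[
\frac\delta{2D}\,\e^{(D-1)/\delta}-1\ \le\ Q_\delta\ \le\ N_\delta(\mu_\ast)\ \le\ \frac{5(D+1)}\delta\,\e^{(D+1)/\delta}.
\]
\end{Pro}
\begin{proof}
Let $M=\e^{(D+1)/\delta}$, let $\eta=f\pi$ be admissible, and put $A=\{f>Mm_\ast\}$. Then $\mu_\ast(A)\le1/M$, and the data processing inequality gives $\eta(A)\ln M\le D+\ln2$. Hence
\[
\pi\big((f-Mm_\ast)_+\big)\le\eta(A)\le\delta-\frac\delta{4(D+1)} .
\]
Lemma~\ref{lem:sir} with $N=\lceil4(D+1)M/\delta\rceil$ gives the upper bound.\medskip

Now let $R=\lfloor\e^{(D-1)/\delta}\rfloor$ and $a=\delta D/(D-1)\le1$. Partition $E$ into $R$ sets $B_k$ that share equally the integrals of $m_\ast$, $m_\ast T$ and $m_\ast\ln m_\ast$. The densities
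\[
g_k=(1-a)m_\ast+aRm_\ast\one_{B_k}
\]
have the same moments as $m_\ast$. By convexity, $H(g_k)\le h_\ast+a\ln R\le h$. They form a hidden family of size $R$ and mass $a$, so Lemma~\ref{lem:hidden} gives $Q_\delta+1\ge(a-\delta)R=\delta R/(D-1)$.
\end{proof}

For fixed $\delta$ and large $D$, both $\ln Q_\delta$ and $\ln N_\delta(\mu_\ast)$ thus equal $D/\delta+O(\ln D)$. The optimal log-cost $h-h_\ast$ of~\cite{CHR} governs all algorithms, and only $\pi$, not its conditional distributions given $T$, has to be atomless. The factor $1/\delta$ comes from targets that put a mass close to $\delta$ on a very rare set. The rate $\e^{D/\delta}$ already appears in~\cite{BP}, for selection among draws from a given proposal.

\subsection{Confidence sets}

In~\cite[Section~4.2]{CHR} the set $C$ is built from a preliminary simulation. Consider the ideal case of $n_0$ independent draws from the true target. By Hoeffding's inequality, with probability at least $1-p$ all $d$ empirical moments are accurate to within
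\[
\tau=\sqrt{2\ln(2d/p)/n_0},
\]
which we assume to be at most $1$. On this event, the box of half-width $2\tau$ around them defines a class with margin $\tau$, provided the true target satisfies the other constraints. Since
\[
G(d,\tau)\le\min\{d,\tau^{-2}\ln(2+d)\}\le\min\{d,n_0\},
\]
the gain of adaptation is at most of the order of the size of the preliminary sample, however many moments are recorded.\medskip

A similar bound holds for infinitely many statistics. Let $T=(T_j)_{j\ge1}$ with $|T_j|\le1$, let $C\subset\ell^\infty$ be convex, and define the class and its margin as before. Let $\xi_1,\xi_2,\dots$ be independent uniform signs.

\begin{Cor}\label{cor:rad}
Assume that for some $\Lambda\ge1$, all $k$ and all $x_1,\dots,x_k\in E$,
\[
\E\Big\|\sum_{i=1}^k\xi_iT(x_i)\Big\|_\infty\le\Lambda\sqrt k .
\]
If the class has margin $\tau>0$, then $N_{\delta+\eps}\le c\,\eps^{-4}\Lambda^2\tau^{-2}(Q_\delta+1)$ for a universal constant $c$.
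\end{Cor}
\begin{proof}
We use the first construction in Step~2 of the proof of Proposition~\ref{pro:hide}, where the dimension enters only through Lemma~\ref{lem:group}. By Jensen's inequality, the assumed bound also holds for the vectors $\pi(a_iT)$. By the triangle inequality it holds for their half-differences. It can therefore replace Spencer's theorem in the proof of that lemma, and any two group means then differ by at most $8\Lambda/\sqrt s$. Take $s=\lceil64\Lambda^2/(\gamma\tau)^2\rceil$ and conclude as in Theorem~\ref{th:main1}.
\end{proof}

For example, one can take $\Lambda=1$ for a maximum mean discrepancy ball with a kernel bounded by $1$. For the indicator functions of a class of sets, $\Lambda^2$ is of the order of its Vapnik--Chervonenkis dimension.

\subsection{Consequences for the cross-entropy method}

Theorem~\ref{th:main1} applies to the cross-entropy method with any parametric family and any number of iterations. It applies equally to Sequential Monte Carlo and to Markov chains driven by values of $f$. Take $E=\{-1,1\}^n$, and let the prior information be an entropy budget and any convex constraint on the means and pair correlations. Up to the loss of accuracy $\eps$, none of these methods improves on the best fixed proposal by more than $O(n^2)$ in the worst case. With a margin $\tau>0$, the improvement is $O(\tau^{-2}\ln n)$.\medskip

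This does not contradict the exponential speed-ups that such methods achieve on particular targets. It shows that these speed-ups cannot be guaranteed by an entropy budget, pointwise bounds and a convex constraint on polynomially many moments. A guarantee requires further structure, such as the log-concavity used in~\cite{MN}.

\appendix
\section{A grouping lemma}\label{app:group}

We use two classical results.

\begin{The}[Tverberg~\cite{Tve}]
Any family of at least $(d+1)(q-1)+1$ points of $\R^d$, repetitions allowed, can be partitioned into $q$ parts whose convex hulls have a common point.
\end{The}

\begin{The}[Spencer~\cite{Spe}]
There is a universal $K\ge1$ such that, for all $v_1,\dots,v_k\in[-1,1]^d$, some signs $\xi_i\in\{-1,1\}$ satisfy
\[
\Big\|\sum_{i=1}^k\xi_iv_i\Big\|_\infty\le K\sqrt{k\ln(2+d/k)} .
\]
\end{The}

The latter is usually stated for $k\le d$, with $\ln(2d/k)$. The form above follows by changing $K$, and by adding zero coordinates when $k>d$.

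The repeated halving below is a standard use of discrepancy~\cite{MWW}. See~\cite{RR} for approximate Carath\'eodory bounds obtained from discrepancy, and~\cite{ABMT} for dimension-free Tverberg theorems.

\begin{Lem}\label{lem:group}
Let $s$ be given by~\eqref{eq:s}, let $q$ be a power of two, and let $v_1,\dots,v_{qs}\in[-1,1]^d$. There are disjoint index sets $J_1,\dots,J_q$, and convex weights $(\lambda_i)_{i\in J_j}$ on each, such that any two of the points $\sum_{i\in J_j}\lambda_iv_i$ are within $\gamma\tau$ in the supremum norm.
\end{Lem}
\begin{proof}
If $s=d+1$, Tverberg's theorem makes these points equal.

Otherwise $\tau>0$ and $s$ is the second term in~\eqref{eq:s}. Given a set of $2k$ vectors, match them in pairs $(v,v')$ and apply Spencer's theorem to the $k$ vectors $(v-v')/2$. The signs tell us how to divide each pair between two halves of size $k$. The mean of each half is then within $K\sqrt{\ln(2+d/k)/k}$ of the mean of the set.

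Halve repeatedly, until there are $q$ groups of size $s$. The mean of each group differs from the overall mean by at most
\[
K\sum_{t\ge0}\sqrt{\frac{\ln(2+d/s)}{2^ts}}\le4K\sqrt{\frac{\ln(2+d\tau^2)}s}\le\frac{\gamma\tau}2 ,
\]
where we used $s\ge\tau^{-2}$. Take $\lambda_i=1/s$.
\end{proof}

\section{Controlling an $\ell^1$ norm with few bounded statistics}

The first step below is the classical random embedding of $\ell^2$ into $\ell^1$.

\begin{Lem}\label{lem:matrix}
Let $0<\sigma\le1$, $0\le\tau\le\sigma/2$ and $d\ge1$. There are an integer $L\ge\sigma^2G(d,\tau)/400$ and a matrix $S\in[-1,1]^{d\times L}$ such that $\|Sv\|_\infty\le\tau$ implies $\|v\|_1\le\sigma$.
\end{Lem}
\begin{proof}
If $d<200$, take $L=1$ and a column of ones. Assume now that $d\ge200$.\medskip

\underline{Step 1.} We claim that for each $l\ge1$ there are $z_1,\dots,z_{100l}\in\{-1,1\}^l$ with
\begin{equation}\label{eq:embed}
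\frac1{100l}\sum_{j}|\langle z_j,v\rangle|\ge\frac12\|v\|_2\qquad\text{for all }v\in\R^l .
\end{equation}
Draw the $z_j$ independently and uniformly. By Khintchine's inequality~\cite{Sza}, $\E|\langle z_1,v\rangle|\ge\|v\|_2/\sqrt2$. Symmetrization and the contraction principle~\cite{LT} give, with independent uniform signs $\xi_j$,
\[
\E\sup_{\|v\|_2=1}\Big(\E|\langle z_1,v\rangle|-\frac1{100l}\sum_j|\langle z_j,v\rangle|\Big)\le\frac2{100l}\,\E\Big\|\sum_j\xi_jz_j\Big\|_2\le\frac15 .
\]
Since $1/\sqrt2-1/5>1/2$, some realization satisfies~\eqref{eq:embed}.\medskip

\underline{Step 2.} We define the matrix. With the convention $1/0=+\infty$, set
\[
l=\Big\lfloor\min\Big\{\frac d{200},\frac{\sigma^2}{4\tau^2}\Big\}\Big\rfloor\ge1,\qquad k=\Big\lfloor\log_2\frac d{100l}\Big\rfloor\ge1,\qquad L=kl .
\]
The rows of $S$ are the $100l\,2^k\le d$ vectors $(\pm z_j,\dots,\pm z_j)\in(\R^l)^k$, for all $j$ and all choices of signs, completed by zero rows. For $v=(v_1,\dots,v_k)\in(\R^l)^k$, averaging over $j$ and using~\eqref{eq:embed} gives
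\[
\|Sv\|_\infty=\max_j\sum_{t=1}^k|\langle z_j,v_t\rangle|\ge\frac12\sum_{t=1}^k\|v_t\|_2\ge\frac{\|v\|_1}{2\sqrt l}.
\]
So $\|Sv\|_\infty\le\tau$ implies $\|v\|_1\le2\tau\sqrt l\le\sigma$.\medskip

\underline{Step 3.} We bound $L$. If the minimum defining $l$ is $d/200$, then $L\ge d/400$. Otherwise $\sigma^2/(8\tau^2)\le l\le\tau^{-2}$. In that case $d\tau^2\le d/l<200\cdot2^k$, so $\ln(2+d\tau^2)\le k\ln402\le6k$. Hence $L\ge\sigma^2\tau^{-2}\ln(2+d\tau^2)/48$.
\end{proof}

\end{document}
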